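\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\indic}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Test Budgets for Controller-Independent\\ Calibration of Mode Forecasts}
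\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One calibration moment secures the anticipated value of one predictive controller. We ask how many moments are needed when the tests are fixed before the controller is known. A forecast assigns probabilities to $d$ disturbance modes. A controller has at most $A$ plans, with history-independent utilities in $[0,1]$, and may use a randomized minimax policy. The tests must guarantee every such controller its plug-in value up to $\eps$, under every operating law.

For fixed $A\ge2$ and $0<\eps<1/2$, we prove that the least number of tests is $\Theta(d^{D+1})$ as $d\to\infty$, where $D=D(A,\eps)$ is the least degree of a polynomial approximate subgradient. No library of bounded measurable tests improves on monomials by more than a factor independent of $d$. The degree is $\Theta_A(1/\eps)$ for fixed $A$. It is $\Theta(\eps^{-2}\log A)$ when $\eps$ is small and $\log A\ge C\eps^{-2}\log^3(1/\eps)$. In the latter regime, planning on sampled scenarios attains the optimal exponent up to an absolute constant.

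We also consider tests designed for one known operating law. For the worst such law and fixed $\eps\le1/32$, the exponent still has order $\log A$. The results count linear moment constraints. They are not bounds on validation sample size.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A controller that receives a partially calibrated forecast knows only that certain residual moments vanish. \citet{preciado2026} identifies the moments that matter for a frozen predictive controller. If the tests span the sensitivity of the selected plan, the nominal policy is minimax optimal and its anticipated value is guaranteed. That paper counts the additional tests required by a declared family of context shifts. It also constructs a finite library of regional monomials for a class of quadratic programs, and develops randomized minimax policies for test classes that miss the nominal sensitivity.

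These test counts concern a controller known in advance. Changing its costs moves its decision regions and changes the required tests. We study how far finite libraries can be extended to remove this dependence. The question is how many moments must be calibrated so that any controller, chosen afterward, can secure nearly the value that the forecast promises.

\subsection{A two-mode example}
Let $v$ be the forecast probability of a binary event $Y$. One plan pays a constant $\theta\in(0,1)$, and a second pays $Y$. The nominal controller selects the second plan when $v>\theta$. Its test is $\indic\{v>\theta\}$, and these tests are linearly independent as $\theta$ varies.

A scenario controller instead draws $D$ outcomes from the forecast and optimizes their average payoff. It selects the second plan with probability
\[
 \pi(v)=\sum_{j>\theta D}\binom Dj v^j(1-v)^{D-j}.
\]
The $D+1$ conditions $\E[V^j(Y-V)]=0$, $0\le j\le D$, therefore determine its expected utility for every $\theta$. That utility is within $O(D^{-1/2})$ of the nominal anticipated value.

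With $d$ modes and $A$ plans, the same idea reaches accuracy $\eps$ with $d^{O(\eps^{-2}\log A)}$ tests. There are two apparent ways to do better. One could replace monomials by a smaller, possibly discontinuous, family of tests. One could also replace sampling by a polynomial policy of lower degree. We show that the first cannot lower the exponent when the library must serve every law. The second helps when there are few plans, but gains at most a constant factor in the exponent when there are many.

\subsection{Contributions and use}
Throughout, controllers have at most $A$ plans and history-independent utilities in $[0,1]$, and policies may randomize. Let $k^\star(d,A,\eps)$ be the least size of a library that secures the plug-in value up to $\eps$ for all such controllers and all operating laws.

The first result is an exact order of growth. For fixed $A\ge2$ and $0<\eps<1/2$, Theorem~\ref{thm:order} gives
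\[
 k^\star(d,A,\eps)=\Theta_{A,\eps}\bigl(d^{\,D(A,\eps)+1}\bigr)\qquad(d\to\infty).
\]
The integer $D(A,\eps)$ is defined by a polynomial approximation problem that does not involve $d$. The proof converts any smaller library into a polynomial field of lower degree.

The second result estimates this exponent. The main step is a controller for which $\Omega(\eps^{-2}\log A)$ is necessary (Theorem~\ref{thm:many}). Ordinary sampling lower bounds do not give this conclusion, because polynomials can beat sampling: with two plans, degree $O(1/\eps)$ suffices.

The third result allows the designer to know the operating law, as in the test-design problem of \citet{preciado2026}. There are laws for which the exponent remains of order $\log A$ (Theorem~\ref{thm:known}). Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering\small
\caption{Exponent of $d$ in the least library size, for sufficiently small $\eps$ and sufficiently large $d$. The known-law rows refer to the worst law. Here $\gamma>0$ is any constant.}
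\label{tab:results}
\begin{tabular}{lll}
\toprule
Operating law & Number of plans & Exponent\\
\midrule
Arbitrary & fixed $A\ge2$ & $\Theta_A(1/\eps)$\\
Arbitrary & $A\ge\eps^{-C_\gamma}$ & $\Omega_\gamma(\eps^{-2+\gamma})$\\
Arbitrary & $\log A\ge C\eps^{-2}\log^3(1/\eps)$ & $\Theta(\eps^{-2}\log A)$\\
Known & large $A$, with $\eps$ fixed & $\Theta_\eps(\log A)$\\
Known & $A=2$ & $\Omega(\eps^{-2/3})$ and $O(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
The probability simplex is $\Delta_d$, its vertices are $e_y$, and $[n]=\{1,\ldots,n\}$. Logarithms are natural unless a base is shown. The symbols $c,C,\eps_0$ denote positive absolute constants that may change between statements. Unless stated otherwise, $A\ge2$ and $0<\eps<1/2$.

\section{Related Work}
\label{sec:related}

\paragraph{Partial calibration and minimax decisions.}
Decision calibration tests residuals on the decision regions of a class of users \citep{zhao2021}. The resulting test class is infinite dimensional. \citet{kiyani2026} introduce minimax decisions over the conditional means consistent with a test class, and show that decision calibration makes the plug-in response minimax optimal. We use their criterion with the relaxed policies of \citet{preciado2026}. Our question is the least dimension of a test class under which this criterion loses little for every user.

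\paragraph{Polynomial tests and shared statistics.}
Polynomial calibration tests are due to \citet{gopalan2022}. \citet{gopalan2024multiclass} use polynomial approximation to audit Lipschitz functions of one-dimensional forecast projections in time $d^{O(1/\eps)}$, and give conditional evidence against polynomial dependence on $1/\eps$. Their construction is the closest predecessor of our two-plan upper bound. \citet{gopalan2024regression} relate shared statistics for omniprediction to approximate rank, and determine that rank up to logarithms for convex Lipschitz functions of one variable. Our lower bounds are unconditional and apply to arbitrary vector tests followed by the best randomized policy. The upper bounds use classical tools: sample-average optimization \citep{kleywegt2002} and the Jackson kernel \citep{devore1993}.

\paragraph{Approximate degree and approximate rank.}
The spectral estimate in Section~\ref{sec:compression} is the pattern-matrix calculation of \citet{sherstov2011}, written over a cyclic group. A minimax policy is free to choose among many sensitivities, so there is no prescribed matrix whose rank we must bound. We combine the calculation with an averaging argument that handles this freedom and recovers the exact exponent. Section~\ref{sec:degree} starts from the approximate degree of OR \citep{nisan1994}. Distributing the inputs of OR among parties follows an idea of \citet{bogdanov2016}, and our quadratic forecasts adapt the one-query case of quantum oracle interrogation \citep{vandam1998}. We claim none of these ingredients as new. They are assembled here into a controller that matches the scenario bound in both $A$ and $\eps$.

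\paragraph{Organization.}
Section~\ref{sec:setup} defines the test budget and gives a span criterion. Section~\ref{sec:polynomial} constructs polynomial libraries, and Section~\ref{sec:compression} proves that their order is optimal. Section~\ref{sec:degree} bounds the degree from below. Section~\ref{sec:known} treats a known operating law, and Section~\ref{sec:discussion} discusses the limits of the results.

\section{Minimax Control with a Shared Test Library}
\label{sec:setup}

\subsection{Mode forecasts, plans, and shortfall}
The outcome is a one-hot mode vector $Y\in\{e_1,\ldots,e_d\}$. The forecast $V\in\Delta_d$ has operating law $\mu$. A \emph{controller} $U$ is a finite set of plans $a$, each with a vector $r(a)\in[0,1]^d$ of mode utilities. Write
\[
 U(a,p)=r(a)^\top p,\qquad \val_U(p)=\max_a U(a,p).
\]
The notation $U(\pi,p)$ extends this linearly to a distribution $\pi$ over plans. The function $\val_U$ is convex and takes values in $[0,1]$.

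A \emph{library} $\Psi=\{\psi_1,\ldots,\psi_k\}$ consists of bounded measurable maps $\Delta_d\to\R^d$. Its ambiguity set is
\[
 \calQ_\Psi(\mu)=\bigl\{q:\Delta_d\to\Delta_d\text{ measurable}:\
 \E_\mu[\psi_i(V)^\top(q(V)-V)]=0,\ i\in[k]\bigr\}.
\]
We suppress histories. The upper bounds hold unchanged if $q$ also depends on a history, and the lower bounds already hold when the history is the forecast itself.

\begin{definition}[Shortfall and test budget]
The shortfall of $U$ is
\[
 \Gamma(\Psi,U,\mu)=\E_\mu[\val_U(V)]-\sup_\pi\inf_{q\in\calQ_\Psi(\mu)}\E_\mu[U(\pi(V),q(V))],
\]
where $\pi$ ranges over measurable randomized policies. The budget $k^\star(d,A,\eps)$ is the least size of a library with $\Gamma(\Psi,U,\mu)\le\eps$ for every controller with at most $A$ plans and every $\mu$. The budget $k^\star_\mu(d,A,\eps)$ imposes the same requirement for one given $\mu$.
\end{definition}

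The policy may depend on $\Psi$, $U$, and $\mu$. The shortfall is nonnegative, and it vanishes when the library spans the nominal sensitivity. Every $q\in\calQ_\Psi(\mu)$ provides a lower bound
\begin{equation}
 \Gamma(\Psi,U,\mu)\ge\E_\mu[\val_U(V)-\val_U(q(V))].
 \label{eq:witness}
\end{equation}

\subsection{A span criterion for robust policies}
A vector $s$ is an \emph{$\eps$-subgradient} of $\val_U$ at $v$ if
\begin{equation}
 \val_U(p)\ge\val_U(v)+s^\top(p-v)-\eps\qquad\text{for all }p\in\Delta_d.
 \label{eq:subgradient}
\end{equation}
Adding a common constant to the coordinates of $s$ preserves this property. By the minimax theorem for matrix games, it is equivalent to the existence of a distribution $\pi$ over plans with
\begin{equation}
 U(\pi,p)\ge\val_U(v)+s^\top(p-v)-\eps\qquad\text{for all }p\in\Delta_d.
 \label{eq:mixed}
\end{equation}

\begin{proposition}[Robust span criterion]
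\label{prop:span}
Fix a library $\Psi$ and a controller $U$.
\begin{enumerate}
\item If some field $s$ in the span of $\Psi$ is an $\eps$-subgradient at every forecast, then $\Gamma(\Psi,U,\mu)\le\eps$ for every $\mu$.
\item If $X\subset\Delta_d$ is finite and $\Gamma(\Psi,U,\mu)\le\eps$ for every $\mu$ supported on $X$, then some field in the span is an $\eps$-subgradient at every point of $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, select $\pi(v)$ measurably from the nonempty compact set defined by~\eqref{eq:mixed}. Substitute $p=q(v)$ and integrate. The term containing $s$ vanishes for every $q\in\calQ_\Psi(\mu)$.

For the second part, the simplex is a finite union of polytopes on which $\val_U$ is linear. Let $P$ be the set of their vertices. It suffices to check~\eqref{eq:subgradient} on $P$. Consider the linear program that minimizes $\delta$ over $(\lambda,\delta)$ subject to
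\[
 \val_U(v)-\val_U(p)+\sum_i\lambda_i\psi_i(v)^\top(p-v)\le\delta,\qquad (v,p)\in X\times P.
\]
It is feasible, and $\delta\ge0$ because the constraints extend to $p=v$. Hence it has an optimum $\delta^\star$. A dual optimum is a probability law on $X\times P$ with
\[
 \E[\psi_i(v)^\top(p-v)]=0\quad(i\in[k]),\qquad \E[\val_U(v)-\val_U(p)]=\delta^\star.
\]
Let $\mu$ be its first marginal and set $q(v)=\E[p\mid v]$. Then $q\in\calQ_\Psi(\mu)$. Jensen's inequality and~\eqref{eq:witness} give $\delta^\star\le\eps$.
\end{proof}

\begin{lemma}[Removing a small mixture]
\label{lem:unmix}
Let $v,u\in\Delta_d$ and $0<\beta<1$. A $\delta$-subgradient at $v'=(1-\beta)v+\beta u$ is a $(\delta+\beta)/(1-\beta)$-subgradient at $v$.
\end{lemma}
\begin{proof}
The affine function $\ell(p)=\val_U(v')+s^\top(p-v')-\delta$ lies below $\val_U$, so $\ell(u)\le1$. Utilities are nonnegative, so $\val_U(v')\ge(1-\beta)\val_U(v)$. Therefore
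\[
 (1-\beta)\ell(v)=\ell(v')-\beta\ell(u)\ge(1-\beta)\val_U(v)-\delta-\beta.
\]
The claim follows from $\val_U(p)\ge\ell(v)+s^\top(p-v)$.
\end{proof}

\section{Polynomial Libraries}
\label{sec:polynomial}

\begin{definition}[Subgradient degree]
For a controller $U$ with $m$ modes and any $\eps>0$, let $\deg_\eps(U)$ be the least $D\ge0$ for which a polynomial map $s:\Delta_m\to\R^m$ of degree at most $D$ is an $\eps$-subgradient at every point. Let $D(A,\eps)$ be the supremum of $\deg_\eps(U)$ over controllers with at most $A$ plans and any number of modes.
\end{definition}

On the simplex, every polynomial of degree at most $D$ equals a homogeneous polynomial of degree $D$. With $D=D(A,\eps)$, Proposition~\ref{prop:span} applied to the monomial tests $v^\nu e_y$, $|\nu|=D$, gives
\begin{equation}
 k^\star(d,A,\eps)\le d\binom{d+D-1}{D}\le d^{D+1}.
 \label{eq:monomials}
\end{equation}

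\begin{proposition}[Two polynomial policies]
\label{prop:upper}
For $A\ge2$ and $0<\eps<1/2$,
\[
 1\le D(A,\eps)\le\min\left\{\left\lceil\frac{\log A}{2\eps^2}\right\rceil,\ \frac{CA^{3/2}}{\eps}\right\}.
\]
\end{proposition}
\begin{proof}
For the lower bound, take two modes and plans with utility vectors $e_1,e_2$. Apply~\eqref{eq:subgradient} with a constant $s$ and $p=(1/2,1/2)$, once at $v=e_1$ and once at $v=e_2$. The sum of the two inequalities gives $\eps\ge1/2$.

For the upper bounds, it suffices to find a randomized policy with polynomial probabilities $\pi_a(v)$ and $U(\pi(v),v)\ge\val_U(v)-\eps$. The field $s(v)=\sum_a\pi_a(v)r(a)$ then satisfies~\eqref{eq:mixed}.

First draw $D$ independent modes from $v$. Let $\widehat v$ be their empirical law, and select a plan $\widehat a$ that is optimal for $\widehat v$. The selection probabilities have degree at most $D$. Convexity and Hoeffding's maximal inequality give
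\[
 \E U(\widehat a,v)\ge\E\val_U(\widehat v)-\E\max_a r(a)^\top(\widehat v-v)
 \ge\val_U(v)-\sqrt{\frac{\log A}{2D}}.
\]

For the second policy, the Jackson kernel provides an even probability density $J$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $n$ and has second moment at most $C/n^2$ \citep{devore1993}. Write $2U(a,v)-1=\cos\theta_a$. Draw independent $t_a\sim J$ and select a plan maximizing $\cos(\theta_a+t_a)$. The angle $\theta_a+t_a$, folded into $[0,\pi]$, has density $J(\phi-\theta_a)+J(\phi+\theta_a)$ at $\phi$. This is even in $\theta_a$, so it is a polynomial of degree at most $n$ in $U(a,v)$. The selection probabilities thus have degree at most $An$. The expected loss is at most $\E\max_a|t_a|\le C\sqrt A/n$. Take $n=\lceil C\sqrt A/\eps\rceil$.
\end{proof}

\section{Optimal Order Among All Test Libraries}
\label{sec:compression}

A shared library must serve every relabeling of a controller. We average its fields over these relabelings. If the library is small, the average is close to a polynomial of low degree.

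\begin{theorem}[From degree to library size]
\label{thm:lifting}
Let $U$ have $m\ge2$ modes and at most $A$ plans. Let $0<\beta\le1/6$, and suppose $D=\deg_{\eps+6\beta}(U)\ge1$. Put $n=\lceil m/\beta^3\rceil$ and $L=\lfloor d/(mn)\rfloor$. Then
\[
 k^\star(d,A,\eps)\ge\frac{\beta^2}{4n^2}\,L^{D+1}.
\]
\end{theorem}
\begin{proof}
We may assume $L\ge1$. Suppose a library of size $k<\beta^2L^{D+1}/(4n^2)$ has shortfall at most $\eps$ for all controllers with at most $A$ plans and all laws. We construct an $(\eps+6\beta)$-subgradient field for $U$ of degree at most $D-1$.

\emph{Relabeled controllers.}
Identify the modes of $U$ with $\Z_m$. Label $nLm$ of the $d$ modes by triples $(i,j,o)\in[n]\times[L]\times\Z_m$, and give the others utility zero. For a table $\tau\in\Z_m^{n\times L}$, let $U_\tau$ treat mode $(i,j,o)$ as $U$ treats mode $\tau_{ij}+o$. For $\omega=(j_i,o_i)_{i\le n}$, let $v_\omega$ be uniform on the $n$ modes $(i,j_i,o_i)$. Define $x=x(\tau,\omega)\in\Z_m^n$ by $x_i=\tau_{i,j_i}+o_i$, and let $\widehat x\in\Delta_m$ be its empirical law. Then $\val_{U_\tau}(v_\omega)=\val_U(\widehat x)$.

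By Proposition~\ref{prop:span}, for each $\tau$ the span contains a field $s_\tau$ that is an $\eps$-subgradient of $\val_{U_\tau}$ at every $v_\omega$. Set
\[
 t_i(\tau,\omega)=s_\tau(v_\omega)^\top(e_{(i,j_i,o_i)}-v_\omega).
\]
For each $i$, this matrix has rank at most $k$. By~\eqref{eq:mixed} there are distributions $\pi(\tau,\omega)$ over plans such that
\begin{equation}
 \sum_i t_i=0,\qquad t_i\le U(\pi,e_{x_i})-\val_U(\widehat x)+\eps\quad(i\in[n]).
 \label{eq:slots}
\end{equation}
In particular $t_i\le2$, and hence $|t_i|\le2n$. Take $\tau$ and $\omega$ independent and uniform, so that $x$ is uniform. The conditional means $\bar t_i(x)$ and $\bar\pi(x)$ given $x$ also satisfy~\eqref{eq:slots}.

\emph{The averages have low degree.}
Let $\mathcal J$ be the span of the functions on $\Z_m^n$ that depend on at most $D$ coordinates. We claim that each $\bar t_i$ is within $\beta$ of $\mathcal J$ in the supremum norm. By duality, it suffices to show $\E[\phi\,\bar t_i]\le\beta$ whenever $\phi\perp\mathcal J$ and $\E|\phi|\le1$.

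Expand such a $\phi$ in the characters $\chi_\nu$ of $\Z_m^n$. Its coefficients satisfy $|\widehat\phi(\nu)|\le1$ and vanish unless $|\supp\nu|\ge D+1$. For $h\in[L]^{\supp\nu}$, define
\begin{align*}
 F_{\nu,h}(\tau)&=\exp\Bigl(\frac{2\pi\mathrm i}{m}\sum_{l\in\supp\nu}\nu_l\tau_{l,h_l}\Bigr),\\
 G_{\nu,h}(\omega)&=L^{|\supp\nu|/2}\,\indic\{j_l=h_l\text{ for all }l\in\supp\nu\}\,\chi_\nu(o).
\end{align*}
The $F_{\nu,h}$ are distinct characters, so they are orthonormal. The $G_{\nu,h}$ are also orthonormal: different $\nu$ give orthogonal functions of $o$, and different $h$ for the same $\nu$ give disjoint supports. Moreover,
\[
 \phi(x(\tau,\omega))=\sum_{\nu,h}\widehat\phi(\nu)L^{-|\supp\nu|/2}F_{\nu,h}(\tau)G_{\nu,h}(\omega).
\]
As a kernel between the two uniform probability spaces, this has operator norm at most $L^{-(D+1)/2}$. The kernel $t_i$ has rank at most $k$ and Hilbert--Schmidt norm at most $2n$, so its trace norm is at most $2n\sqrt k$. Thus
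\[
 \E[\phi\,\bar t_i]=\E_{\tau,\omega}[\phi(x(\tau,\omega))\,t_i(\tau,\omega)]\le2n\sqrt k\,L^{-(D+1)/2}\le\beta.
\]
Choose $f_i\in\mathcal J$ with $\|f_i-\bar t_i\|_\infty\le\beta$.

\emph{A polynomial field.}
For $v\in\Delta_m$, put $v'_y=(1-\beta)v_y+\beta/m$. For each mode $y$, let $\E_y$ refer to the following experiment: choose $I\in[n]$ uniformly, set $x_I=y$, and draw the other coordinates independently from $v'$. Define
\[
 \sigma_y=\E_y[\bar t_I(x)],\qquad \widetilde\sigma_y=\E_y[f_I(x)].
\]
Let $\E'$ denote expectation under $x\sim v'^{\otimes n}$. The first part of~\eqref{eq:slots} gives $\sigma^\top v'=\E'[n^{-1}\sum_i\bar t_i]=0$.

Under $\E_y$, the law of $x$ has density $\widehat x_y/v'_y$ with respect to $v'^{\otimes n}$, and
\[
 \E'\left|\widehat x_y/v'_y-1\right|\le(nv'_y)^{-1/2}\le\sqrt{m/(n\beta)}\le\beta.
\]
Put $\pi'=\E'\bar\pi(x)$. The function $U(\bar\pi(x),e_y)-\val_U(\widehat x)$ is bounded by one in absolute value. The second part of~\eqref{eq:slots} and Jensen's inequality therefore give
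\[
 \sigma_y\le U(\pi',e_y)-\E'\val_U(\widehat x)+\eps+\beta
 \le U(\pi',e_y)-\val_U(v')+\eps+\beta.
\]
Together with $\sigma^\top v'=0$, this shows that $\sigma$ is an $(\eps+\beta)$-subgradient at $v'$. Since $\|\widetilde\sigma-\sigma\|_\infty\le\beta$, the vector $\widetilde\sigma$ is an $(\eps+3\beta)$-subgradient there. By Lemma~\ref{lem:unmix} it is a subgradient at $v$ with error at most $(\eps+4\beta)/(1-\beta)\le\eps+6\beta$.

Finally, write $f_i$ as a sum of functions of at most $D$ coordinates. A summand that does not involve coordinate $i$ contributes the same amount to every $\widetilde\sigma_y$, and may be discarded. A summand that involves coordinate $i$ contributes a polynomial in $v$ of degree at most $D-1$. We obtain $\deg_{\eps+6\beta}(U)\le D-1$, a contradiction.
\end{proof}

\begin{theorem}[Exact order of the test budget]
\label{thm:order}
Fix $A\ge2$ and $0<\eps<1/2$, and let $D=D(A,\eps)$. There is $c_{A,\eps}>0$ such that, for all sufficiently large $d$,
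\[
 c_{A,\eps}\,d^{D+1}\le k^\star(d,A,\eps)\le d\binom{d+D-1}{D}.
\]
\end{theorem}
\begin{proof}
The upper bound is~\eqref{eq:monomials}. By Proposition~\ref{prop:upper}, $D$ is a positive integer, attained by some controller $U$ with $m\ge2$ modes. In view of Theorem~\ref{thm:lifting}, it suffices to show that $\deg_{\eps+6\beta}(U)=D$ for some $\beta\in(0,1/6]$.

Otherwise there are $\eps_j$-subgradient fields of degree at most $D-1$, with $\eps_j\le1$ and $\eps_j\downarrow\eps$. Subtract the last coordinate of each field from all its coordinates. Inequality~\eqref{eq:subgradient} at the vertices gives $s_y-s^\top v\le2$. These numbers have mean zero under $v$. Hence, when every $v_y\ge1/(2m)$, they are at least $-4m$, and the normalized fields are uniformly bounded there. Polynomials of bounded degree on the simplex form a finite-dimensional space, and this region has nonempty relative interior. A subsequence therefore converges uniformly on $\Delta_m$. Its limit is an $\eps$-subgradient field of degree at most $D-1$, a contradiction.
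\end{proof}

\begin{remark}[Interior forecasts and tolerances]
Theorem~\ref{thm:order} also holds if the library need only serve laws supported in the relative interior of the simplex. Evaluate the fields at small mixtures of $v_\omega$ with the uniform law and apply Lemma~\ref{lem:unmix}. The ranks remain at most $k$, and the additional error is arbitrarily small. All our lower bounds also persist under approximate calibration, which enlarges the ambiguity set.
\end{remark}

\section{The Degree Cost of Accuracy and of Additional Plans}
\label{sec:degree}

\subsection{From subgradients to values}
Let $U^*$ be the controller $U$ with one extra mode $*$, in which every plan has utility zero.

\begin{lemma}[A neutral mode]
\label{lem:neutral}
Some polynomial of degree at most $\deg_\eps(U^*)+1$ is uniformly within $2\eps$ of $\val_U$.
\end{lemma}
\begin{proof}
Let $s$ be an optimal field for $U^*$. For a law $p$ on the original modes, put $v=(p+e_*)/2$ and $P(p)=s(v)^\top(p-e_*)$. The values of $\val_{U^*}$ at $e_*$, $v$, and $p$ are $0$, $\val_U(p)/2$, and $\val_U(p)$. Applying~\eqref{eq:subgradient} at $v$ toward each of the two endpoints gives $|P(p)-\val_U(p)|\le2\eps$.
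\end{proof}

\begin{corollary}[A fixed number of plans]
\label{cor:fixed}
There is a two-plan controller with three modes whose degree $\deg_\eps$ is at least $c/\eps$ for all $0<\eps<1/2$. Consequently $c/\eps\le D(A,\eps)\le CA^{3/2}/\eps$ for every $A\ge2$.
\end{corollary}
\begin{proof}
For the plans $e_1,e_2$, the value is $(1+|p_1-p_2|)/2$. Bernstein's theorem states that every polynomial of degree $n\ge1$ has uniform error at least $c/n$ for $|x|$ on $[-1,1]$ \citep{devore1993}. Apply Lemma~\ref{lem:neutral}. The degree is at least one by the argument in Proposition~\ref{prop:upper}, which absorbs the additive constant and also supplies the upper bound.
\end{proof}

\subsection{Quadratic forecasts}
A forecast that reveals one of $R$ bits at random gives each bit a signal of size $1/R$. A forecast that is quadratic in the bits can give each a signal of size $1/\sqrt R$.

\begin{lemma}[Quadratic encoding]
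\label{lem:quadratic}
Let $R$ be a power of two and $\calI$ a finite set. There is a map $x\mapsto v_x$ from $\{\pm1\}^{\calI\times[R]}$ to forecasts on $2R|\calI|$ modes, of degree two in $x$, with the following property. For every $z\in\R^{\calI\times[R]}$ with $\max_i\|z_i\|_1\le1$, there is a plan with utilities in $[0,1]$ whose expected utility under $v_x$ is
\[
 \frac12+\frac{\ell_z(x)}{2\sqrt R},\qquad \ell_z(x)=\frac1{|\calI|}\sum_{i\in\calI}z_i^\top x_i.
\]
\end{lemma}
\begin{proof}
Let $y$ range over the rows of an $R\times R$ Hadamard matrix and their negatives. Under the uniform law, $y$ has identity covariance and vanishing odd moments. Set
\[
 v_x(i,y)=\frac{(1+x_i^\top y/\sqrt R)^2}{4R|\calI|}.
\]
Expanding the square shows that this is a probability law with uniform $i$ and $\E[y\mid i]=x_i/\sqrt R$. Give the plan utility $(1+z_i^\top y)/2$ in mode $(i,y)$.
\end{proof}

Recall that the \emph{approximate degree} of a Boolean function is the least degree of a real polynomial within $1/3$ of it on the whole cube.

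\begin{corollary}[Polynomially many plans]
\label{cor:poly}
For every $\gamma>0$ there are $c_\gamma,C_\gamma>0$ such that $D(A,\eps)\ge c_\gamma\eps^{-2+\gamma}$ whenever $0<\eps<1/2$ and $A\ge\eps^{-C_\gamma}$.
\end{corollary}
\begin{proof}
\citet{sherstov2022} proves that for every $\delta>0$ there are DNF formulas $f$ on $R$ variables, of width at most a constant $w=w(\delta)$, with approximate degree $\Omega_\delta(R^{1-\delta})$. Take $\delta=\gamma/2$, and let $R$ be the largest power of two with $R\le(6w\eps)^{-2}$. We may assume that $\eps$ is small, since $D(A,\eps)\ge1$.

Apply Lemma~\ref{lem:quadratic} with $|\calI|=1$. For each term, use the average of its literals as $\ell_z$. This equals one if the term is satisfied and is at most $1-2/w$ otherwise. Add a constant plan corresponding to the level $1-2/w$. There are at most $(2R+1)^w+1\le\eps^{-2w}$ plans, and $\val_U(v_x)$ equals a constant plus $f(x)/(w\sqrt R)$. Since $2\eps\le1/(3w\sqrt R)$, Lemma~\ref{lem:neutral} shows that $f$ has approximate degree at most $2(\deg_\eps(U^*)+1)$.
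\end{proof}

\subsection{Matching the scenario bound}
To obtain the factor $\log A$ and remove $\gamma$, we hide each input of OR behind two layers of encoding. A plan can check one input by guessing a small part of the encoded string. A low-degree monomial has expectation depending on too few inputs to help compute OR. Both layers use the following standard secret-sharing construction. Fix $\alpha=1/20$.

\begin{lemma}[Private and separated encodings]
\label{lem:sharing}
For every sufficiently large $N$, there is a randomized encoding of $\lfloor\alpha N\rfloor$-bit messages as $N$-bit strings with two properties. For each message, any set of at most $\alpha N$ coordinates is uniformly distributed. Any encodings of two different messages differ in more than $\alpha N$ coordinates.
\end{lemma}
\begin{proof}
Encode $\sigma$ as $G\sigma+G'\rho$ over $\F_2$, with $\rho\in\F_2^{\lfloor N/2\rfloor}$ uniform. The first property holds if no nonzero vector of weight at most $\alpha N$ annihilates $G'$. The second holds if $G\sigma+G'\rho$ has weight greater than $\alpha N$ whenever $\sigma\ne0$. There are at most $2^{0.29N}$ vectors of weight at most $\alpha N$. For uniformly random $G,G'$, the failure probabilities are at most $2^{0.29N-\lfloor N/2\rfloor}$ and $2^{0.55N+0.29N-N}$. Their sum is below one for large $N$.
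\end{proof}

\begin{theorem}[Scenario sampling has optimal degree]
\label{thm:many}
Suppose $0<\eps\le\eps_0$ and $\log A\ge C\eps^{-2}\log^3(1/\eps)$. There is a controller $U$ with at most $A$ plans and at most $\eps^{-2}\log A$ modes such that no polynomial of degree at most $c\eps^{-2}\log A$ is uniformly within $2\eps$ of $\val_U$. Consequently, in this range,
\[
 D(A,\eps)=\Theta\left(\frac{\log A}{\eps^2}\right).
\]
\end{theorem}
\begin{proof}
\emph{Parameters.}
Let $R$ be the largest power of two with $R\le\alpha^4/(36\eps^2)$, and choose $\eps_0$ so that $R\ge2$. Put
\[
 w=\lceil C_0\log R\rceil,\qquad M=6(wR)^2,\qquad N=\left\lfloor\frac{\log_2A}{2w}\right\rfloor.
\]
Take the absolute constant $C_0$ large enough that Lemma~\ref{lem:sharing} applies to all lengths at least $w$, that $\alpha w\ge1$, and that $Me^{-\alpha^2w/2}\le1/4$. The hypothesis on $A$ ensures $\alpha N\ge12w^2R$.

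\emph{Parties and windows.}
Call the elements of $[w]\times[R]$ \emph{parties}. A \emph{window} is a map $T:[w]\to[R]$, identified with its set of $w$ parties $(g,T(g))$. We choose a list of $M$ windows with the following properties.
\begin{enumerate}
\item[(a)] For every set $J$ of at most $\alpha wR/2$ parties, fewer than $wR$ windows satisfy $|T\cap J|>\alpha w$.
\item[(b)] Every party belongs to at most $2M/R=12w^2R$ windows.
\end{enumerate}
To see that such a list exists, draw the windows independently and uniformly. For fixed $J$, the variable $|T\cap J|$ is a sum of $w$ independent indicators with total mean at most $\alpha w/2$. By Hoeffding's inequality it exceeds $\alpha w$ with probability at most $e^{-\alpha^2w/2}$. A union bound over $J$ and over sets of $wR$ windows shows that (a) fails with probability at most $2^{wR}(Me^{-\alpha^2w/2})^{wR}\le2^{-wR}$. By Chernoff's bound, (b) fails with probability at most $wR\,e^{-2w^2R}$. The sum is below one.

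\emph{Encoding.}
Let $b\in\{0,1\}^M$ have one bit $b_T$ for each window. First encode each $b_T$, padded with zeros, by the length-$w$ scheme of Lemma~\ref{lem:sharing}. Give one coordinate, called a \emph{share}, to each party of $T$. Next, each party $(g,j)$ encodes its padded list of shares by the length-$N$ scheme, which is possible by (b). Write the result as $x_{g,j}\in\{\pm1\}^N$. All encodings use independent randomness. Form the forecast $v_x$ of Lemma~\ref{lem:quadratic} with $\calI=[w]\times[N]$. It has $2RwN\le\eps^{-2}\log A$ modes.

\emph{Plans.}
For each window $T$, consider every array $z\in\{\pm1\}^{w\times N}$ that can occur as $(x_{g,T(g)})_{g\le w}$ for some input with $b_T=1$. Include the plan associated with the form
\[
 \ell_{T,z}(x)=\frac1{wN}\sum_{g=1}^w\sum_{l=1}^N z_{g,l}\,x_{g,T(g),l}.
\]
Include also a constant plan corresponding to the level $1-2\alpha^2$. There are at most $M2^{wN}+1\le2^{2wN}\le A$ plans.

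If $b_T=1$, one of the forms for $T$ equals one. Suppose $b_T=0$ and fix any of its arrays $z$. The actual shares of $b_T$ differ from those underlying $z$ at more than $\alpha w$ parties. Each such party has a different message, so its string differs from $z_g$ in more than $\alpha N$ positions. Hence $\ell_{T,z}(x)\le1-2\alpha^2$. For every encoding $x$ of $b$, it follows that
\begin{equation}
 \val_U(v_x)=\frac12+\frac{1-2\alpha^2}{2\sqrt R}+\frac{\alpha^2}{\sqrt R}\,\mathrm{OR}(b).
 \label{eq:or}
\end{equation}

\emph{Degree.}
Suppose a polynomial $P$ of degree $E\le\alpha^2wRN/4$ is within $2\eps$ of $\val_U$. Since $2\eps\le\alpha^2/(3\sqrt R)$, equation~\eqref{eq:or} shows that an affine rescaling of $Q(b)=\E[P(v_x)\mid b]$ is within $1/3$ of OR.

Expand $P(v_x)$ in multilinear monomials in $x$, each of degree at most $2E$. Fix one monomial, and let $J$ be the set of parties contributing more than $\alpha N$ of its variables. Then
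\[
 |J|\le\frac{2E}{\alpha N}\le\frac{\alpha wR}{2}.
\]
Conditionally on all shares, the strings of different parties are independent. The factor belonging to a party outside $J$ has a constant conditional mean, by Lemma~\ref{lem:sharing}. Thus the conditional mean of the monomial depends only on the shares held by $J$. Shares of different windows are independent given $b$. If $|T\cap J|\le\alpha w$, the shares of $b_T$ held by $J$ are uniform whatever the value of $b_T$. By (a), the mean of the monomial given $b$ depends on fewer than $wR$ bits.

Therefore $Q$ has degree below $wR=\sqrt{M/6}$. The approximate degree of OR on $M$ bits is at least $\sqrt{M/6}$ \citep{nisan1994}, a contradiction. Finally, $\alpha^2wRN/4\ge c\eps^{-2}\log A$. The estimate of $D(A,\eps)$ follows from Lemma~\ref{lem:neutral} and Proposition~\ref{prop:upper}.
\end{proof}

The hard controllers have few modes, so the lower bounds apply once $d$ is polynomial in the degree.

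\begin{corollary}[Bounds for finite $d$]
\label{cor:finite}
Let $0<\eps\le\eps_0$.
\begin{enumerate}
\item If $d\ge\eps^{-C}$, then $d^{c/\eps}\le k^\star(d,2,\eps)\le d^{C/\eps}$.
\item If $\log A\ge C\eps^{-2}\log^3(1/\eps)$ and $d\ge(\log A)^C$, then
\[
 d^{\,c\eps^{-2}\log A}\le k^\star(d,A,\eps)\le d^{\,\eps^{-2}\log A}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from~\eqref{eq:monomials} and Proposition~\ref{prop:upper}. For the lower bounds, take the controllers of Corollary~\ref{cor:fixed} and Theorem~\ref{thm:many} at accuracy $2\eps$, including their neutral modes. Apply Theorem~\ref{thm:lifting} with $\beta=\eps/6$. The quantities $m$, $n$, and $1/\beta$ are bounded by fixed powers of $1/\eps$ in the first case and of $\log A$ in the second. The assumptions on $d$ therefore give $L\ge\max\{\sqrt d,4n^2/\beta^2\}$, and hence $k^\star\ge L^D\ge d^{D/2}$.
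\end{proof}

\begin{remark}[Bias of an optimized sample average]
The mean of any estimator based on $D$ independent modes is a polynomial of degree at most $D$ in their law. In the range of Theorem~\ref{thm:many}, no estimator of the best expected utility has worst-case bias at most $2\eps$ from $c\eps^{-2}\log A$ samples. This holds however large its variance may be.
\end{remark}

\section{Libraries Designed for a Known Operating Law}
\label{sec:known}

In Section~\ref{sec:compression}, the adverse law may depend on the library and the controller. We now fix the law first. The tests then need only approximate sensitivities in an average sense, and they may exploit the support of the law.

\begin{lemma}[Correlation with nearly orthogonal signs]
\label{lem:known}
Let $z$ be a random element of a finite set, indexing distinct laws $p_z$ that give no mass to a mode $*$. Let $\mu$ be the law of $V=(p_z+e_*)/2$. Let $U_\tau$ be a random controller, independent of $z$, with at most $A$ plans and utility zero at $*$. Put $g_\tau(z)=\val_{U_\tau}(p_z)$. Suppose there are signs $\chi_\tau(z)\in\{\pm1\}$ and numbers $\kappa,B>0$ such that
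\[
 \E_{\tau,z}[g_\tau\chi_\tau]\ge\kappa,\qquad
 \E_\tau\bigl(\E_z[f\chi_\tau]\bigr)^2\le\frac{\E_z f^2}{B}\quad\text{for every }f.
\]
Then $k^\star_\mu(d,A,\eps)\ge\kappa B^{1/3}/4$ for $\eps\le\kappa/8$.
\end{lemma}
\begin{proof}
Take a library of size $k$ with shortfall at most $\eps$ under $\mu$. Let $\calS$ be the span of the scalar functions $z\mapsto\psi_i(V)^\top(p_z-e_*)$. If $|\xi(z)|\le1$ and $\xi\perp\calS$, then $q=V-\xi(p_z-e_*)/2$ belongs to the ambiguity set. Its value is $(1-\xi)g_\tau/2$, so~\eqref{eq:witness} gives $\E_z[\xi g_\tau]\le2\eps$. By the $L_1$ duality also used by \citet{preciado2026}, there is $f_\tau\in\calS$ with $\|f_\tau-g_\tau\|_1\le\kappa/4$. In particular $\|f_\tau\|_1\le2$.

Choose an Auerbach basis $h_1,\ldots,h_{k'}$ of $\calS$ in the $L_1$ norm, where $k'\le k$. Thus $\|h_j\|_1=1$, and the coefficients of any $f\in\calS$ are bounded by $\|f\|_1$. The event $G=\{\sum_j|h_j|\le4k/\kappa\}$ has probability at least $1-\kappa/4$, and $\E_z[h_j^2\indic_G]\le4k/\kappa$. Since $0\le g_\tau\le1$,
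\[
 \kappa\le\frac\kappa2+\E_{\tau,z}[\indic_Gf_\tau\chi_\tau]
 \le\frac\kappa2+2\sum_j\E_\tau\bigl|\E_z[\indic_Gh_j\chi_\tau]\bigr|
 \le\frac\kappa2+2k\sqrt{\frac{4k}{\kappa B}}.
\]
Rearranging proves the claim.
\end{proof}

We use one fact about codes over $\F=\F_{256}$. For every $n=15\cdot16^i$ with $i\ge1$, there is a linear code $\calC\subset\F^n$ of dimension at least $n/6$ such that the span $\calC^2$ of coordinatewise products of codewords has minimum distance at least $n/2$. Indeed, the tower of \citet{garcia1996} contains a function field of genus at most $n/15$ with more than $n$ rational places. Evaluate at $n$ of them the functions whose only pole has order at most $n/4$ at another. Riemann--Roch gives the dimension, and a nonzero sum of products has at most $n/2$ zeros.

\begin{theorem}[Lower bounds for one known law]
\label{thm:known}
There are absolute constants $A_0,\eps_0,c>0$ with the following properties.
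\begin{enumerate}
\item If $0<\eps\le1/32$, $A\ge A_0$, and $d\ge A^5$, some finitely supported $\mu$ has $k^\star_\mu(d,A,\eps)\ge d^{\,c\log A}$.
\item If $0<\eps\le\eps_0$ and $d\ge\eps^{-2}$, some finitely supported $\mu$ has $k^\star_\mu(d,2,\eps)\ge d^{\,c\eps^{-2/3}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, the mode $*$ and all unused modes have utility zero.

\emph{Many plans.}
Take the largest admissible code length $n$ with $256^n\le A$, so that $n\ge(\log_2A)/128$. Let $n'=\dim\calC$. Choose a set $I$ of $n'$ coordinates on which restriction is a bijection $\calC\to\F^I$. Let $r$ be the largest integer with $n\,256^{2r}<d$. The assumption $d\ge A^5$ gives $r\ge2n$, and maximality then gives $256^{4r}\ge d$.

The modes are triples $(i,u,u')\in[n]\times\F^r\times\F^r$. A context $z$ is a pair $(F,F')$ of $r\times n$ matrices with rows in $\calC$. Draw it uniformly among the pairs in which each matrix has linearly independent columns indexed by $I$. Let $p_z$ be uniform on the modes $(i,F_i,F'_i)$, where $F_i$ is the $i$th column. By invariance under invertible row operations, the matrix $\Xi_z=\sum_{i\in I}F_iF_i'^{\top}$ is uniform among $r\times r$ matrices of rank $n'$. Their number $B$ is at least the number of possible column spaces, so
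\[
 B\ge256^{n'(r-n')}\ge256^{n'r/2}\ge d^{n/48}.
\]

Draw $\tau\in\F^{r\times r}$ uniformly, and let $\Tr:\F\to\F_2$ be the field trace. The plans of $U_\tau$ are the words $a\in\calC^2$ with $\Tr\sum_{i\in I}a_i=0$. Plan $a$ has utility $\indic\{u^\top\tau u'=a_i\}$ in mode $(i,u,u')$. The word $x_i=F_i^\top\tau F'_i$ belongs to $\calC^2$. Put
\[
 \chi_\tau(z)=(-1)^{\Tr\sum_{i\in I}x_i}=(-1)^{\Tr\langle\tau,\Xi_z\rangle}.
\]
If $\chi_\tau(z)=1$, then $x$ is a plan and $g_\tau(z)=1$. Otherwise every plan differs from $x$ in at least half the coordinates, and $g_\tau(z)\le1/2$. The sign is balanced over $\tau$ because $\Xi_z\ne0$. Hence $\E[g_\tau\chi_\tau]\ge1/4$. Orthogonality of characters and Cauchy--Schwarz give
\[
 \E_\tau\bigl(\E_z[f\chi_\tau]\bigr)^2=\sum_\Xi\bigl(\E_z[f\indic\{\Xi_z=\Xi\}]\bigr)^2\le\frac{\E_zf^2}{B}.
\]
Lemma~\ref{lem:known} yields $k^\star_\mu\ge d^{n/144}/16$, which proves the first part.

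\emph{Two plans.}
Let $n$ be the largest even integer with $n\le(32\eps)^{-2/3}$, and put $L=\lfloor(d-1)/n\rfloor$. For small $\eps_0$, we have $L\ge\sqrt d$. Draw $z\in[L]^n$ uniformly, and let $p_z$ be uniform on the modes $(i,z_i)$. For uniform $\tau\in\{\pm1\}^{n\times L}$, the two plans have utilities $(1\pm\tau_{ij})/2$. With $x_i=\tau_{i,z_i}$,
\[
 g_\tau(z)=\frac12+\frac1{2n}\Bigl|\sum_ix_i\Bigr|.
\]
Take $\chi_\tau(z)=(-1)^{(n-2)/2}\prod_ix_i$. These functions of $\tau$ are orthonormal as $z$ varies, so $B=L^n$. Averaging over the last two signs gives
\[
 \E\Bigl[\chi_\tau\Bigl|\sum_ix_i\Bigr|\Bigr]=\Pr[x_1+\cdots+x_{n-2}=0]\ge\frac1{2\sqrt n}.
\]
Thus $\kappa=n^{-3/2}/4$ is admissible. Lemma~\ref{lem:known} gives $k^\star_\mu\ge n^{-3/2}d^{n/6}/16\ge d^{n/6-1}$, which proves the second part.
\end{proof}

Since $k^\star_\mu\le k^\star$, the first part matches the scenario upper bound up to a factor in the exponent that depends only on $\eps$.

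\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What the bounds say about controller-specific tests.}
A known controller needs one test. A controller with $N$ binary inputs has up to $2^N$ plans. If its utility table is unrestricted and unknown at calibration time, a shared library needs $d^{\Theta(N)}$ tests at fixed small accuracy, for large $N$ and $d\ge N^C$. The small libraries of \citet{preciado2026} therefore depend essentially on knowledge of the controller. Allowing robust and randomized responses makes a shared library possible, but does not make it small.

\paragraph{Tests and samples.}
Library size is the dimension of the information that defines the ambiguity set. A large structured library may still admit an economical audit, and an infinite class such as decision calibration can have polynomial sample complexity \citep{zhao2021}. Our bounds do not conflict with those results.

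\paragraph{Structured controllers.}
The hard utility tables are designed examples. We do not realize them by linear dynamics with quadratic costs, and such subclasses may need fewer tests. The guarantees concern the expected utility of the selected plan and do not address replanning or constraint risk.

\paragraph{Remaining gaps.}
For an intermediate number of plans, we have not determined the joint order of $D(A,\eps)$. For a known law, the dependence on $\eps$ is also unresolved: with two plans, the exponent lies between constant multiples of $\eps^{-2/3}$ and $\eps^{-1}$. The lower bounds cover deterministic policies, but the matching upper bounds use randomization.

\section{Conclusion}
For mode forecasts and bounded finite-plan controllers, a library that serves every operating law must contain an approximate subgradient of each value function on every finite set of forecasts. Its least size has exact order $d^{D(A,\eps)+1}$, attained by monomials. With a fixed number of plans the degree has order $1/\eps$. With sufficiently many plans it has order $\eps^{-2}\log A$, so the moments that certify scenario planning already have the best possible exponent up to a constant.

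\end{document}
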